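\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\title{A short proof that the vector Laplacian has no Faber--Krahn inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron proved that the first Maxwell eigenvalue of a cavity can be arbitrarily small and arbitrarily large when the volume or the perimeter is fixed. We give an elementary proof, in which their dumbbell construction is replaced by one explicit trial field.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with connected boundary and outer unit normal $\nu$. This note concerns the smallest eigenvalue $\lambda_1^\Omega>0$ of the problem
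\begin{equation}\label{pb}
\begin{cases}
\curl\curl u=\lambda u &\text{in }\Omega,\\
\dv u=0 &\text{in }\Omega,\\
u\times\nu=0 &\text{on }\partial\Omega,
\end{cases}
\end{equation}
which describes the electric field in a cavity with perfectly conducting walls. We write $|\Omega|$ for the volume and $|\partial\Omega|$ for the surface area. The main result of Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron \cite{klz} is that, in this class of domains and for every $k>0$,
\begin{equation}\label{inf}
\inf_{|\Omega|=k}\lambda_1^\Omega=0,\qquad \inf_{|\partial\Omega|=k}\lambda_1^\Omega=0
\end{equation}
and
\begin{equation}\label{sup}
\sup_{|\Omega|=k}\lambda_1^\Omega=+\infty,\qquad \sup_{|\partial\Omega|=k}\lambda_1^\Omega=+\infty .
\end{equation}

Three of these equalities can be read off from the classical formula for cuboids. The difficulty lies in the second equality in \eqref{inf}. Its proof in \cite{klz} uses cylinders over planar dumbbells with four coupled parameters, a decay rate for a Neumann eigenvalue, and the description by Costabel and Dauge \cite{cosdau} of the whole Maxwell spectrum of a product domain.

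We replace all of this by one observation. Let $r=(x_1^2+x_2^2)^{1/2}$. On the coaxial cylinder $\{\eps<r<2\eps,\ 0<x_3<\pi\}$ the field $\sin x_3\,\nabla\log r$ has Rayleigh quotient $1$ for every $\eps>0$, while the volume and the area tend to zero with $\eps$. This gives \eqref{inf}, see Theorem~\ref{thm:coax}. For \eqref{sup} we keep the cuboids of \cite{klz}, and we include a proof of the classical formula. Thus Sections~\ref{sec:cub} and~\ref{sec:coax} contain a complete proof of \eqref{inf} and \eqref{sup}.

Coaxial cylinders have connected boundary but, unlike dumbbells, are not simply connected. Section~\ref{sec:shell} shows that the method loses nothing in this respect. A second explicit field proves \eqref{inf} among domains homeomorphic to a ball, even when the volume and the area are prescribed simultaneously.

We use only the standard variational setting of \eqref{pb}. A field $u\in L^2(\Omega)^3$ with $\curl u\in L^2(\Omega)^3$ belongs to $H_0(\curl,\Omega)$ if and only if
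\begin{equation}\label{green}
\int_\Omega \curl u\cdot\phi\,dx=\int_\Omega u\cdot\curl\phi\,dx\qquad\text{for all }\phi\in C^\infty(\R^3)^3,
\end{equation}
see \cite[Ch.~I, \S 2]{girrav}. By the divergence theorem, this holds if $u$ is smooth near $\overline\Omega$ and $u\times\nu=0$ almost everywhere on $\partial\Omega$. If $X_N(\dv 0,\Omega)$ denotes the space of divergence-free fields in $H_0(\curl,\Omega)$, then
\begin{equation}\label{ray}
\lambda_1^\Omega=\min_{\substack{u\in X_N(\dv 0,\Omega)\\ u\neq0}}\frac{\int_\Omega|\curl u|^2dx}{\int_\Omega|u|^2dx}.
\end{equation}
In particular $\lambda_1^{\alpha\Omega}=\alpha^{-2}\lambda_1^\Omega$ for $\alpha>0$. Hence \eqref{inf} and \eqref{sup} say that each of the scale invariant quantities
\begin{equation}\label{scale}
|\Omega|^{2/3}\lambda_1^\Omega\qquad\text{and}\qquad|\partial\Omega|\,\lambda_1^\Omega
\end{equation}
has infimum $0$ and supremum $+\infty$.

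The coaxial field is not new. It is the lowest transverse electromagnetic (TEM) mode of a coaxial resonator, see \cite[Lemma~3.3 and \S 7]{cosdau}. Such modes are used to produce trapped modes in waveguides in \cite[\S 4.5]{bcf}, where it is pointed out that the resulting bound does not depend on the area of the cross section. We have not seen them applied to the perimeter problem.

The closest precedent for Section~\ref{sec:shell} is due to Ferraresso and Provenzano \cite[Cor.~1.2]{ferpro}. They obtain any number of small eigenvalues on a thin layer over a closed surface from which a small disc has been removed. Their statement concerns the volume, but their domains also work for the perimeter. The proof determines the spectrum of a Riemannian product, passes to the thin limit, and then uses the convergence of Dirichlet eigenvalues as the disc shrinks. Our shells are layers of this kind over a sphere. The explicit field makes those three steps unnecessary, and the layer need not be thin. Small eigenvalues of the Hodge Laplacian on Euclidean domains diffeomorphic to a ball were obtained earlier by Guerini \cite{gue}.

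Finally, Henrot, Mazari-Fouquer, Privat and Stantejsky \cite[Thm.~1.2]{hmps} have shown that $|\partial\Omega|\lambda_1^\Omega$ has a positive lower bound on convex domains, so non-convex examples cannot be avoided. Lamberti, Provenzano and Sempio \cite{lps} have extended the construction of \cite{klz} to rule out smooth simply connected local minimizers. We know their work only through the account in \cite[\S\S 1.4, 1.6]{hmps}.

\section{Cuboids}\label{sec:cub}

Let $\Omega=(0,\ell_1)\times(0,\ell_2)\times(0,\ell_3)$ with $\ell_1\ge\ell_2\ge\ell_3$. The classical formula
\begin{equation}\label{box}
\lambda_1^\Omega=\pi^2\left(\ell_1^{-2}+\ell_2^{-2}\right)
\end{equation}
is proved in Lemma~\ref{lem:box} below. As in \cite{klz}, it gives \eqref{sup}, together with the exact infima in the class of cuboids.

\begin{Thm}\label{thm:box}
Both quantities in \eqref{scale} are unbounded on cuboids, so \eqref{sup} holds. Their infima over cuboids are $0$ and $4\pi^2$ respectively, and neither is attained.
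\end{Thm}

\begin{proof}
For the sides $\ell,1,1$ with $\ell\to+\infty$ we have $\lambda_1^\Omega>\pi^2$, while $|\Omega|$ and $|\partial\Omega|$ diverge. For the sides $1,1,\ell$ with $\ell\to0$ we have $\lambda_1^\Omega=2\pi^2$, while $|\Omega|\to0$ and $|\partial\Omega|\to2$. Every cuboid satisfies $\lambda_1^\Omega\ge2\pi^2/(\ell_1\ell_2)$ and $|\partial\Omega|>2\ell_1\ell_2$, hence $|\partial\Omega|\lambda_1^\Omega>4\pi^2$.
\end{proof}

\begin{Lem}\label{lem:box}
Formula \eqref{box} holds.
\end{Lem}

\begin{proof}
Let $u\in X_N(\dv0,\Omega)$. For $\xi\in\R^3$ with $\ell_j\xi_j/\pi\in\{0,1,2,\dots\}$, put $s_j=\sin(\xi_jx_j)$ and $c_j=\cos(\xi_jx_j)$, and define $a=a(\xi)$ and $b=b(\xi)$ in $\R^3$ by
\[
a_j=\int_\Omega u_j\,c_j\prod_{i\ne j}s_i\,dx,\qquad b_j=\int_\Omega(\curl u)_j\,s_j\prod_{i\neq j}c_i\,dx .
\]
Testing $\dv u=0$ with $s_1s_2s_3\in H^1_0(\Omega)$ gives $\xi\cdot a=0$. Taking $\phi=s_1c_2c_3\,e_1$ and its cyclic permutations in \eqref{green} gives $b=\xi\times a$. Thus $|b|=|\xi||a|$. If $n(\xi)$ is the number of non-zero entries of $\xi$, Parseval's identity yields
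\[
\int_\Omega|u|^2dx=\sum_\xi\frac{2^{n(\xi)}}{|\Omega|}|a|^2,\qquad
\int_\Omega|\curl u|^2dx=\sum_\xi\frac{2^{n(\xi)}}{|\Omega|}|\xi|^2|a|^2 .
\]
Each $a_j$ contains two sine factors, so $a=0$ unless $n(\xi)\ge2$, in which case $|\xi|^2\ge\pi^2(\ell_1^{-2}+\ell_2^{-2})$. This is therefore a lower bound for the quotient in \eqref{ray}. It is attained by $u=\sin(\pi x_1/\ell_1)\sin(\pi x_2/\ell_2)\,e_3$.
\end{proof}

\section{Coaxial cylinders}\label{sec:coax}

For $\eps>0$ let
\[
C_\eps=\{x\in\R^3:\ \eps<r<2\eps,\ 0<x_3<\pi\},\qquad r=(x_1^2+x_2^2)^{1/2}.
\]
This is the bounded Lipschitz domain obtained by revolving a rectangle about the $x_3$-axis. Its boundary is homeomorphic to a torus, hence connected.

\begin{Thm}\label{thm:coax}
For every $\eps>0$ we have $\lambda_1^{C_\eps}\le1$. Consequently, \eqref{inf} holds.
\end{Thm}

\begin{proof}
The field $u=\sin x_3\,\nabla\log r$ is smooth near $\overline{C_\eps}$. It is normal to the two cylindrical walls and vanishes on the two flat ends. It is divergence-free because $\log r$ is harmonic and independent of $x_3$. Thus $u\in X_N(\dv0,C_\eps)$. Since $\curl u=\cos x_3\;e_3\times\nabla\log r$, we have
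\[
|u|^2=\frac{\sin^2x_3}{r^2},\qquad|\curl u|^2=\frac{\cos^2x_3}{r^2}.
\]
These two functions have the same integral over $C_\eps$, so $\lambda_1^{C_\eps}\le1$ by \eqref{ray}. As $|C_\eps|=3\pi^2\eps^2$ and $|\partial C_\eps|=6\pi\eps(\pi+\eps)$, both quantities in \eqref{scale} tend to zero as $\eps\to0$.
\end{proof}

This completes the proof of \eqref{inf} and \eqref{sup}.

\section{Punctured shells}\label{sec:shell}

The field above is an electrostatic field multiplied by a function that is constant along its field lines. We now apply the same recipe to the field of a point charge. Let $\rho,\theta,\varphi$ be spherical coordinates and put $s=1-\cos\theta=1-x_3/|x|$. For $R>1$ and $0<\eps<1$ let
\[
S_{R,\eps}=\{x\in\R^3:\ 1<\rho<R,\ s>\eps\},
\]
a spherical shell with a conical hole around the positive $x_3$-axis. The radius and the stereographic projection of $x/|x|$ from $e_3$ define a diffeomorphism near $\overline{S_{R,\eps}}$, which maps $S_{R,\eps}$ onto a solid circular cylinder. Hence $S_{R,\eps}$ is a Lipschitz domain with connected boundary, and it is homeomorphic to a ball.

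\begin{Thm}\label{thm:shell}
For all $R>1$ and $0<\eps<1$ we have
\begin{equation}\label{log}
\lambda_1^{S_{R,\eps}}\le\frac{2\log(2/\eps)}{\log^2(1/\eps)}.
\end{equation}
Consequently, \eqref{inf} also holds among domains homeomorphic to a ball.
\end{Thm}

\begin{proof}
Let $u=fE$, where $E=x/|x|^3$ and $f=\log(s/\eps)$ is the usual logarithmic cut-off. This field is smooth near $\overline{S_{R,\eps}}$, is normal to the two spherical walls and vanishes on the conical one. Since $\dv E=0$, $\curl E=0$ and $\nabla f\cdot E=0$, we have
\[
\dv u=0,\qquad|\curl u|=|\nabla f\times E|=|\nabla f|\,|E|.
\]
Moreover $|\nabla s|^2=\rho^{-2}\sin^2\theta\le s(2-s)$, so $|\nabla f|^2\le2/s$. We insert $u$ in \eqref{ray} and use $|E|^2dx=\rho^{-2}\,d\rho\,ds\,d\varphi$. The integrals in $\rho$ and $\varphi$ cancel, which leaves
\[
\lambda_1^{S_{R,\eps}}\le\frac{\int_\eps^2(2/s)\,ds}{\int_\eps^2\log^2(s/\eps)\,ds}.
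\]
Restricting the integral in the denominator to $1<s<2$ gives \eqref{log}. For fixed $R$ the volume and the area stay bounded as $\eps\to0$, so both quantities in \eqref{scale} tend to zero.
\end{proof}

\begin{Rem}\label{rem:both}
The two constraints can be imposed together: \emph{if $V,P>0$ and $P^3>36\pi V^2$, then $\inf\lambda_1^\Omega=0$ among domains homeomorphic to a ball with $|\Omega|=V$ and $|\partial\Omega|=P$.} By the isoperimetric inequality, this covers every feasible pair $(V,P)$ except those that force $\Omega$ to be a ball.

Indeed,
\begin{gather*}
|S_{R,\eps}|=\tfrac{2\pi}{3}(2-\eps)(R^3-1),\\
|\partial S_{R,\eps}|=2\pi(2-\eps)(R^2+1)+\pi\sqrt{\eps(2-\eps)}\,(R^2-1).
\end{gather*}
So $I(R,\eps)=|\partial S_{R,\eps}|^3/|S_{R,\eps}|^2$ extends continuously to $\eps=0$, with $I(R,0)=36\pi(R^2+1)^3/(R^3-1)^2$. This tends to $+\infty$ as $R\to1$ and to $36\pi$ as $R\to+\infty$. Fix $R_1<R_2$ with $I(R_1,0)>P^3/V^2>I(R_2,0)$. For every small $\eps$, the intermediate value theorem gives $R\in(R_1,R_2)$ with $I(R,\eps)=P^3/V^2$. The dilate of $S_{R,\eps}$ with area $P$ then has volume $V$. Its first eigenvalue is $P^{-1}|\partial S_{R,\eps}|\lambda_1^{S_{R,\eps}}$, which tends to zero with $\eps$ by \eqref{log}.
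\end{Rem}

\begin{Rem}\label{rem:dumbbell}
Dumbbells play no role above. For completeness, we check that the limit established for them in \cite[\S 3]{klz} also follows from \eqref{ray} alone. This is a shortened form of the argument given there, using one transverse electric mode \cite[Lemma~3.1]{cosdau} instead of the whole spectrum.

Let $0<\eta<\delta<1$, and let $\omega\subset\R^2$ consist of a unit square and a square of side $\delta$, joined by the channel $[0,\delta]\times(0,\eta)$. For $h\ge1$ let $\Omega_h=L\omega\times(0,h)$, with $L$ chosen so that $|\partial\Omega_h|=1$. Since $1\le|\omega|\le3$ and $|\partial\omega|\le10$, we have $L\le1$ and $1\le6L^2+10hL\le16hL$.

Let $g$ equal $x_1/\delta$ in the channel, $0$ on the large square and $1$ on the small one. Then $\int_\omega|\nabla g|^2=\eta/\delta$, and $\int_\omega(g-c)^2\ge c^2+\delta^2(1-c)^2\ge\delta^2/2$ for every $c\in\R$. Hence the first positive Neumann eigenvalue $\mu$ of $L\omega$ satisfies $\mu\le2\eta/(L^2\delta^3)$.

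Let $v$ be a corresponding eigenfunction, $w=\sin(\pi x_3/h)$ and $u=w\,(\partial_2v,-\partial_1v,0)$, so that $\dv u=0$. The weak equation for $v$ and an integration by parts in $x_3$ show that \eqref{green} holds with $\curl u=(w'\partial_1v,\,w'\partial_2v,\,\mu wv)$. Therefore \eqref{ray} gives
\[
\lambda_1^{\Omega_h}\le\mu+\frac{\pi^2}{h^2}\le\frac{512\,h^2\eta}{\delta^3}+\frac{\pi^2}{h^2}.
\]
This tends to zero as $h\to+\infty$ under the hypotheses of \cite{klz}, namely $\delta=o(h^{-2/\beta})$ and $\eta=O(\delta^{3+\beta})$ for some $\beta>0$.
\end{Rem}

\end{document}
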